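# The critical dimension for strong graph selection consistency of the EAS approach in vector autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams, Xie and Hannig proved that the ε-admissible subsets (EAS) fiducial distribution on the graphs of a stable VAR(1) model is pairwise selection consistent, under conditions that force $p=o(n^{1/30})$. They obtained strong consistency only for fixed $p$. We prove strong consistency for growing $p$ and find how fast $p$ may grow. If the errors have $q\ge4$ bounded moments and the nonzero coefficients stay away from zero, a simple calibration of ε works whenever $p=o(n^{q/2-3/4})$. Beyond this order there are models on which no choice of its tuning constant works, even a data-driven one. With four moments the critical dimension is therefore $n^{5/4}$. For graphs of bounded degree we also find the exact order of the weakest signal that the method recovers. With sub-Gaussian errors, $\log p=o(n)$ is allowed and the signal may approach the minimax order.

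**Keywords:** generalized fiducial inference, graph selection, heavy tails, strong selection consistency, vector autoregression.

## 1. Introduction

A posterior or fiducial distribution on the graphs of a vector autoregression (VAR) measures how well the data support each pattern of lagged dependence. Such distributions are usually built from a Gaussian likelihood, while the series they are applied to often have heavy tails. We ask how many series can be analysed together before this mismatch destroys graph selection.

We answer the question for the EAS method of Williams, Xie and Hannig (2019), henceforth WXH. The method combines the admissibility criterion of Williams and Hannig (2019) with generalized fiducial inference (Hannig et al., 2016). Theorem 3.12 of WXH states that the true graph dominates any single competitor, and they argue that four error moments suffice. The theorem requires $p^{\max\{14/\rho,\,2/(1-2\rho)\}}=o(n)$ for some $\rho\in(0,1/2)$, and this exponent is at least 30. It also assumes that every graph with a false edge is nearly redundant, and that every strict subgraph fits much worse than the truth.

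We remove both assumptions and show that the true graph dominates all competitors together. With four moments, bounded degree, and $p$ at least a positive power of $n$, the threshold for the smallest nonzero coefficient is
$$
a_{\min}^2\asymp \frac{\log p}{n}+\frac{p}{n^{3/2}}+\frac{p^2}{n^{5/2}}. \tag{1}
$$
The first term is the usual cost of searching. The second arises when outliers at consecutive times imitate an edge. The third arises when one outlier inflates a residual variance and makes a true edge look redundant. WXH suggested that $p>n$ would require exponential tail bounds, but four moments turn out to be enough.

The closest Bayesian result is that of Ghosh, Khare and Michailidis (2021). They prove strong selection consistency of a pseudo-posterior for Gaussian VAR models of nearly exponential dimension. Koner and Williams (2023) prove strong consistency of EAS in Gaussian multivariate regression. Chakraborty, Khare and Michailidis (2024) allow heavy-tailed regression errors, but their predictors are Gaussian and independent of the errors, which excludes autoregressions. We know of no earlier strong consistency theorem for a distribution on VAR graphs with $p>n$ and finitely many moments, nor of a matching failure result.

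Among results for point estimators, Wu and Wu (2016) use Nagaev-type inequalities to study the lasso under polynomial moments. Wang and Tsay (2023) recover sub-Gaussian rates by truncating the data. The last two terms of (1) are thus limits of the EAS method, and we do not claim them for all procedures. The mechanism behind the second term is familiar from the study of the largest sample correlation; see Heiny, Mikosch and Yslas (2021) and their references.

We observe $X^{(1)},\dots,X^{(n)}\in\mathbb R^p$, with $X^{(0)}=0$, from
$$
\mathcal Y=A^0\mathcal X+(\Sigma^0)^{1/2}\mathcal U .
$$
Here $\mathcal Y=(X^{(1)}\cdots X^{(n)})$, $\mathcal X=(X^{(0)}\cdots X^{(n-1)})$ and $\mathcal U=(U^{(1)}\cdots U^{(n)})$. A graph is a set $G\subseteq\{1,\dots,p\}^2$, and the oracle graph $G_o$ is the support of $A^0$. The model may change with $n$.

Section 2 describes the method, Section 3 gives the conditions and results, and Section 4 discusses their scope. The proofs are in the Appendix.

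## 2. Methodology

Let $x_j,y_j,u_j\in\mathbb R^n$ be the $j$th rows of $\mathcal X$, $\mathcal Y$ and $(\Sigma^0)^{1/2}\mathcal U$. Put $Y=\mathrm{vec}(\mathcal Y)$ and $S=\mathcal X\mathcal X'$, with principal submatrices $S_r$. Write $a_j$ for row $j$ of $A$ and $e_j$ for a coordinate vector. Set $r_j^g=\{k:(j,k)\in G\}$ and $T_j=r_j^{g_o}$.

Define $R_j(a)=\|y_j-\mathcal X'a\|^2$, and let $m_j(r)$ be its minimum over vectors supported on $r$. Put $m_j^g=m_j(r_j^g)$. The oracle least squares estimate is $\hat a_j$, and $\hat\sigma_j^2=m_j(T_j)/n$. Sampling probabilities and expectations are $P_x$ and $E_x$. The letters $C$ and $\kappa$ denote positive constants, free of $n$ and $p$, that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\ll b$ for $a=o(b)$.

The working model is Gaussian with covariance $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. Let $\mathcal Z=\mathcal X'\otimes I_p$ and $\mathcal W=I_n\otimes\Sigma$, and let $\alpha_G$ collect the active entries of $A$.

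**Definition 2.1 (WXH).** Let $\varepsilon,d>0$ and $c\in(0,1)$. For $A$ supported on $G$, set $h=1$ if
$$
\min_{\|b\|_0<|G|}\tfrac12\|\mathcal Z_G'\mathcal W^{-1}\mathcal Z_G(\alpha_G-b)\|^2\ge\varepsilon,\qquad \min_jm_j^g\ge d,\qquad \|A\|_2\le c,
$$
and set $h=0$ otherwise.

For a symmetric invertible $M$, we have $\min_{b:b_k=0}\|M(\alpha-b)\|=|\alpha_k|/\|M^{-1}e_k\|$. The matrix $\mathcal Z_G'\mathcal W^{-1}\mathcal Z_G$ is block diagonal, after reordering, with blocks $\sigma_j^{-2}S_{r_j^g}$. So the first constraint says that these blocks are invertible and
$$
|a_{jk}|\ge\sqrt{2\varepsilon}\,\sigma_j^2\,\|S_{r_j^g}^{-1}e_k\|\qquad\text{for all }(j,k)\in G. \tag{2}
$$

Let $\mathcal B$ be the $n\times n$ backshift matrix and $\Theta_A=(I-\mathcal B\otimes A)^{-1}$. The data generating equation is $Y=\Theta_A\mathrm{vec}(\Sigma^{1/2}\mathcal U)$. Its derivative in the parameters is $\Theta_A\mathcal D_g$, where $\mathcal D_g$ has columns $x_k\otimes e_j$ for $(j,k)\in G$, and $\sigma_j^{-1}(y_j-\mathcal X'a_j)\otimes e_j$ for $j\le p$. The Jacobian term is
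$$
n^{-\gamma|G|}\det(\mathcal D_g'\Theta_A'\Theta_A\mathcal D_g)^{1/2}.
$$
The mass function of WXH contains a power of $n$ for each edge. We allow any fixed exponent $\gamma\ge0$.

The column space of $\mathcal D_g$ does not depend on the parameters. Let $Q_g$ be an orthonormal basis matrix for it, and set
$$
\Phi_G(A)=\tfrac12\log\det(Q_g'\Theta_A'\Theta_AQ_g).
$$
For vectors $a$ supported on $r$, define the row measure
$$
\Pi_{j,r}(da,d\sigma)=J_j(r)\,\sigma^{-n-1}e^{-R_j(a)/(2\sigma^2)}\,da_r\,d\sigma,\qquad J_j(r)=n^{-\gamma|r|}\{m_j(r)\det S_r\}^{1/2}.
$$
Since $\det(\mathcal D_g'\mathcal D_g)=\prod_j\sigma_j^{-2}m_j^g\det S_{r_j^g}$, the fiducial mass function is
$$
r(G\mid Y)=\frac{w(G)}{\sum_{G'}w(G')},\qquad w(G)=\int h\,e^{\Phi_G(A)}\prod_{j=1}^pd\Pi_{j,r_j^g}, \tag{3}
$$
with $0/0=0$. The sum runs over all graphs. If the lagged values are held fixed when differentiating, then $\Phi_G=0$, and all our results hold for that version too.

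WXH take $\varepsilon=\Lambda_g\tilde\varepsilon$, where $\Lambda_g=\sum_{(j,k)\in G}S_{kk}/\sigma_j^2$. We allow ε to be any measurable function of the data, the graph and the parameters. Our sharp results use
$$
\varepsilon=n\lambda/\sigma_{\min}^2,\qquad \sigma_{\min}=\min_j\sigma_j, \tag{4}
$$
which does not grow with the number of edges.

## 3. Theoretical results

### 3.1. Conditions

The first condition concerns the process. It does not require $\Sigma^0$ to be diagonal.

**Condition 3.1.** The graph $G_o$ is nonempty. For fixed $c_0<c$ and $K_0$, we have $\|A^0\|_2\le c_0$, and the eigenvalues of $\Sigma^0$ lie in $[K_0^{-1},K_0]$. The entries of $\mathcal U$ are independent, with mean zero and variance one. They satisfy one of the following:

- (M$_q$) $E_x|U_k^{(t)}|^q\le K_0$ for a fixed $q\ge4$;
- (SG) $E_x\exp\{(U_k^{(t)})^2/K_0\}\le2$.

Let $s$ be the largest number of nonzero entries in a row or column of $A^0$. Put $a_{\min}=\min_{G_o}|a^0_{jk}|$ and $\ell=\log(np)$. Under (SG), set $v=1$ and $\mu=\ell$. Under (M$_q$), set
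$$
\beta=(np^2)^{1/q},\qquad v=1+\frac{(np)^{2/q}}n,\qquad \mu_0=\ell+\frac{\beta^2}n,\qquad \mu=s\mu_0 .
$$
Here $v$ measures the largest sample variance, and $\sqrt{n\mu}$ bounds the order of the largest spurious score.

**Condition 3.2.** We have $s^2=o(n)$, and $na_{\min}^2\ge\omega\mu v^2$ for a deterministic sequence $\omega\to\infty$.

Stability gives $sa_{\min}^2\le1$, so Condition 3.2 implies
$$
s\mu v^2=o(n),\qquad s^2v=o(n). \tag{5}
$$
Under (M$_q$), put $N=pn^{1-q/2}$. Then $v=1+N^{2/q}$ and $\beta^2/n=N^{4/q}n^{1-2/q}$. Hence (5) yields
$$
N=o(n^{1/4}),\qquad v^4\ell\lesssim\mu_0. \tag{6}
$$

The last condition requires ε to be large on graphs with a false edge, and not too large on the oracle graph.

**Condition 3.3.** With probability tending to one, the following hold for all parameter values:

(i) $\varepsilon\ge\omega n\mu/\sigma_j^2$ for every $G$ and $j$ with $r_j^g\not\subseteq T_j$;

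(ii) $\varepsilon\le n^2a_{\min}^2/(\omega v^2\sigma_{\min}^2)$ for $G=G_o$;

(iii) $d\le\min_jm_j^{g_o}$.

In addition, $n=O_p(\bar d)$, where $\bar d=\max\{d,\min_jm_j(\{1,\dots,p\})\}$.

For the calibration (4), a suitable $\omega$ exists whenever
$$
\mu\ll\lambda\ll na_{\min}^2/v^2. \tag{7}
$$
For $\varepsilon=\Lambda_g\tilde\varepsilon$, it suffices that $\mu\ll\tilde\varepsilon\ll na_{\min}^2/(|G_o|v^2)$. This follows from Lemma 3.5 below and $E_xS_{kk}\lesssim n$. The proof of that lemma also shows that $d=\kappa n$ is valid for every small enough constant $\kappa$.

The next definition collects what we need from the data. Write $\xi_j=\mathcal X(y_j-\mathcal X'\hat a_j)$, which vanishes on $T_j$.

**Definition 3.4.** For $K\ge2$, let $\mathcal E_K$ be the event that, for all $j$:

- (E1) $g'Sg\ge n\|g\|^2/K$ whenever $\|g\|_0\le n/(K\ell)$;
- (E2) $\|y_j\|^2\le Knv$ and $\hat\sigma_j^2\ge1/K$;
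- (E3) $\|\hat a_j-a_j^0\|_\infty^2\le K\mu/n$ and $\|\hat a_j-a_j^0\|^2\le K(s+\mu)/n$;
- (E4) $\|(\xi_j)_F\|\le K\sqrt{n\mu}\,\{1+n(\sum_{k\in F}S_{kk}^{-2})^{1/2}\}$ for every set $F$.

The data are *$K$-regular* if $\mathcal E_K$ and (i)–(iii) hold and $\bar d\ge n/K$.

Because $X^{(0)}=0$, (E2) also gives $S_{kk}\le Knv$.

### 3.2. Results

The first lemma contains all the sampling theory needed for consistency.

**Lemma 3.5.** Assume (5) and Condition 3.1, where $c_0=c$ is permitted. Then $\lim_{K\to\infty}\liminf_nP_x(\mathcal E_K)=1$.

The Jacobian couples all $p$ rows. To sum over graphs, we need its change to depend only on the rows that change.

**Lemma 3.6.** Suppose $\mathcal D_g$ and $\mathcal D_{g_o}$ have full column rank, and let $L=4(s+1)/(1-c)^3$. For any $A,\tilde A$ of spectral norm at most $c$,
$$
|\Phi_G(A)-\Phi_{G_o}(A)|\le|G\triangle G_o|\log\frac1{1-c},\qquad |\Phi_{G_o}(A)-\Phi_{G_o}(\tilde A)|\le L\sum_j\|a_j-\tilde a_j\|.
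$$

We extend $\Phi_{G_o}$ to all matrices by McShane's formula,
$$
\bar\Phi(A)=\inf_{\|\tilde A\|_2\le c}\Big\{\Phi_{G_o}(\tilde A)+L\sum_j\min(\|a_j-\tilde a_j\|,2)\Big\}.
$$
As a function of any one row, $\bar\Phi$ is $L$-Lipschitz and has oscillation at most $2L$. Put $Z=\int e^{\bar\Phi}\prod_jd\Pi_{j,T_j}$.

The next two theorems compare the competitors and the oracle with $Z$. Both assume Conditions 3.1 and 3.2. For fixed $K$ and all large $n$, they hold for every $K$-regular data set.

**Theorem 3.7.** With $\eta=e^{-n}+e^{-\kappa\omega\ell}$, we have $\sum_{G\ne G_o}w(G)\le2p\eta Z$. This remains true if $c_0=c$.

**Theorem 3.8.** We have $w(G_o)\ge Z/2$.

These bounds give the main result.

**Theorem 3.9 (strong selection consistency).** Under Conditions 3.1–3.3, for every fixed $D>0$,
$$
P_x\{r(G_o\mid Y)\ge1-(np)^{-D}\}\longrightarrow1 .
$$

In the setting of WXH, their redundancy condition (3.3) and their subgraph condition (3.11) can therefore be dropped.

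**Corollary 3.10.** Let $\Sigma^0$ be diagonal, and let the entries of $\mathcal U$ be independent and standardized, with bounded fourth moments. Assume Conditions 3.1, 3.2 and 3.4 of WXH, the last uniformly in $G$. Then $r(G_o\mid Y)\to1$ in probability, for fixed or growing $p$, even if $\|A^0\|_2=c$.

The next theorem shows that the polynomial terms in Condition 3.2 are necessary.

**Theorem 3.11 (failure below the threshold).** Fix $q\ge4$ and suppose $\ell\ll\min\{n,\beta^2/n\}$. Let $0<a\le c_0$ satisfy $na^2\ll v^2\beta^2/n$. There are models satisfying Condition 3.1 under (M$_q$), with $s=1$, $a_{\min}=a$ and diagonal $\Sigma^0$, for which the calibration (4) gives
$$
\sup_{\lambda>0,\ d>0}r(G_o\mid Y)\overset{P_x}{\longrightarrow}0 .
$$
The same holds for the constant calibration $\varepsilon=n\lambda$.

**Corollary 3.12 (sharp threshold).** Fix $q\ge4$ and suppose $\log n\lesssim\log p\ll n$. Put $a_*^2=v^2\mu_0/n$. For $a\le c_0$, consider all sequences of models satisfying Condition 3.1 under (M$_q$), with bounded $s$ and $a_{\min}\ge a$. Use the calibration (4).

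(a) If $a\gg a_*$, one deterministic sequence $\lambda$ gives strong consistency for all of them, with $d$ as in Condition 3.3.

(b) If $a\ll a_*$, no rule for choosing $\lambda$ and $d$ from the data does so.

For $q=4$, the threshold $a_*^2$ has the order in (1). For fixed $a$, the degree is automatically bounded. Cases (a) and (b) then become $p\ll n^{q/2-3/4}$ and $p\gg n^{q/2-3/4}$.

Under (SG), Theorem 3.9 needs only $s^2\ll n$ and $na_{\min}^2\gg\log(np)$. When $\log n\lesssim\log p$, the proof of (b) shows that no procedure can improve this signal order.

### 3.3. Standalone supporting results

When $p\gg n^{q/2-1}$, the diagonal of $S/n$ can be unbounded, and (2) then permits very small coefficients. The following inequality provides a penalty without any upper bound on $S$.

**Lemma 3.13.** Let $S_r$ be positive definite, $F\subseteq r$ and $\theta>0$. If $\delta\in\mathbb R^r$ satisfies $|\delta_k|\ge\theta\|S_r^{-1}e_k\|$ for all $k\in F$, then $\delta'S_r\delta\ge\theta\|\delta_F\|$.

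We also use the classical truncation argument of Fuk and Nagaev (1971), in the following form.

**Lemma 3.14.** Let $(\Delta_{it})_{t\le n}$ be at most $p^2$ martingale difference sequences, and let $\mathcal J$ be a possibly random set of their indices. Let $V>0$ and $p_*\gtrsim p^{1/q}$ be deterministic. Suppose that
$$
\max_i\sum_tE_x(\Delta_{it}^2\mid\mathcal F_{t-1})=O_p(V),\qquad \max_i\sum_tE_x(|\Delta_{it}|^q\mid\mathcal F_{t-1})=O_p(np),
$$
and that $\sum_{i\in\mathcal J}\sum_t|\Delta_{it}|^q=O_p(npp_*)$. Then
$$
\max_{i\in\mathcal J}\Big|\sum_t\Delta_{it}\Big|=O_p\big(\sqrt{V\ell}+(npp_*)^{1/q}\big).
$$

## 4. Concluding remarks

Under four moments, the Gaussian EAS distribution can identify the whole graph when there are more series than observations. It needs no explicit cap on graph size, because the constraints in $h$ already control large graphs.

Several questions remain. We do not know whether the factor $s$ in $\mu$ is necessary under (M$_q$), or whether $s^2=o(n)$ is necessary under (SG). The window (7) involves unknown quantities, and we have not given a data-driven choice within it. Theorem 3.11 treats two calibrations that do not depend on the graph, so other calibrations might reach further. Finally, like WXH, we treat only lag one and stability in spectral norm.

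## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Chakraborty, S., Khare, K. and Michailidis, G. (2024). A generalized Bayesian approach for high-dimensional robust regression with serially correlated errors and predictors. arXiv:2412.05673.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16.

Ghosh, S., Khare, K. and Michailidis, G. (2021). Strong selection consistency of Bayesian vector autoregressive models based on a pseudo-likelihood approach. *Ann. Statist.* 49.

Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111.

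Heiny, J., Mikosch, T. and Yslas, J. (2021). Point process convergence for the off-diagonal entries of sample covariance matrices. *Ann. Appl. Probab.* 31.

Koner, S. and Williams, J. P. (2023). The EAS approach to variable selection for multivariate response data in high-dimensional settings. *Electron. J. Stat.* 17.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Proc. COLT.*

Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Ann. Statist.* 51.

Williams, J. P. and Hannig, J. (2019). Nonpenalized variable selection in high-dimensional linear model settings via generalized fiducial inference. *Ann. Statist.* 47.

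Williams, J. P., Xie, Y. and Hannig, J. (2019). The EAS approach for graphical selection consistency in vector autoregression models. arXiv:1906.04812.

Wu, W. B. and Wu, Y. N. (2016). Performance bounds for parameter estimates of high-dimensional linear models with correlated errors. *Electron. J. Stat.* 10.

## 5. Appendix

We prove the main theorem and its corollaries first, then the other theorems, and finally the lemmas.

**Proof of Theorem 3.9.** For $K$-regular data and large $n$, Theorems 3.7 and 3.8 give $1-r(G_o\mid Y)\le4p\eta$. This is eventually below $(np)^{-D}$, because $\omega\to\infty$ and $\ell=o(n)$. By Lemma 3.5 and Condition 3.3, the lower limit of the probability of $K$-regularity tends to one as $K\to\infty$. ∎

**Proof of Corollary 3.10.** The conditions of WXH give $p^{14}=o(n^\rho)$ with $\rho<1/2$. Their bound on $\lambda_{\max}(E_xS/n)$ bounds $\Sigma^0$ above. Their requirement $n=O_p(\min_jm_j(\{1,\dots,p\}))$ bounds it below and gives $n=O_p(\bar d)$. With $q=4$ we have $v\lesssim1$ and $\mu\lesssim p\ell$, so (5) holds and Lemma 3.5 applies.

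On $\mathcal E_K$, every nonempty row $j$ of $G$ satisfies
$$
n/(K\sigma_j^2)\le\Lambda_g\le Cnp^2/\sigma_{\min}^2.
$$
Their Condition 3.4 gives $\tilde\varepsilon\gtrsim p\|Y\|^2/\sqrt n\gtrsim p^2\sqrt n$. Their Condition 3.2 gives (iii). On setting the smallest true coefficient to zero, it also gives $\tilde\varepsilon\lesssim n^{1-\rho}p^2a_{\min}^2$ at $G_o$. Thus our Conditions 3.2 and 3.3 hold with $\omega=n^{\rho/2}$, and Theorem 3.7 applies.

To bound $w(G_o)$ without the margin $c_0<c$, consider the box
$$
|a_{jk}-(1-n^{-1})a^0_{jk}|\le c/(np)\ \text{ on }G_o,\qquad \tfrac12\le\sigma_j^2/\hat\sigma_j^2\le2 .
$$
On it, $\|A\|_2\le c$ and $|a_{jk}|\ge a_{\min}/2$. So $h=1$, as at the end of the proof of Theorem 3.8. By (E2) and (E3), also $(a_j-\hat a_j)'S(a_j-\hat a_j)\lesssim p^2\ell$. Each row of the box therefore has probability at least $e^{-Cp^2\ell}$ under the normalized measure $\Pi_{j,T_j}$. The oscillation of $\bar\Phi$ is at most $2Lp$, so $w(G_o)\ge e^{-Cp^3\ell}Z$. The result follows because $p\eta e^{Cp^3\ell}\to0$. ∎

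**Proof of Corollary 3.12.** For (a), take $\lambda=(\mu_0na^2/v^2)^{1/2}$ in (7).

For (b), pass to a subsequence on which $\beta^2/(n\ell)$ either diverges or is bounded. In the first case, apply Theorem 3.11. In the second, $v-1=\beta^2/(np^{2/q})\to0$, so $na^2=o(\log p)$. Consider the $p(p-1)$ models with standard Gaussian errors and one off-diagonal coefficient $a$. Each has Kullback–Leibler divergence at most $na^2/2$ from the model $A=0$. By Fano's inequality, any selector has maximal error probability at least
$$
1-\frac{na^2/2+\log2}{\log\{p(p-1)\}}\longrightarrow1.
$$
This applies in particular to the mode of $r(\cdot\mid Y)$. ∎

**Proof of Theorem 3.7.** For $r\ne T_j$ with $S_r$ invertible and $m_j(r)\ge n/K$, let
$$
\mathcal A_{j,r}=\big\{(a,\sigma):\ \|a\|\le1,\ \ a_k^2\ge\omega n\mu\sigma^2\|S_r^{-1}e_k\|^2\text{ for all }k\in r\setminus T_j\big\}.
$$
Summing over these $r$, define $\Pi_j^*=\sum_r(1-c)^{-|r\triangle T_j|}\,1_{\mathcal A_{j,r}}\Pi_{j,r}$. We claim that
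$$
\int e^{\phi(a)}d\Pi_j^*\le\eta\int e^{\phi(a)}d\Pi_{j,T_j} \tag{8}
$$
for every $L$-Lipschitz $\phi$ with oscillation at most $2L$.

If $h=1$, each row with $r_j^g\ne T_j$ lies in $\mathcal A_{j,r_j^g}$, by (2), (i) and $\bar d\ge n/K$. Group the graphs by their set $\mathcal I$ of incorrect rows. Lemma 3.6, followed by (8) applied to one row at a time, gives
$$
\sum_{G\ne G_o}w(G)\le\sum_{\mathcal I\ne\emptyset}\int e^{\bar\Phi}\prod_{j\in\mathcal I}d\Pi_j^*\prod_{j\notin\mathcal I}d\Pi_{j,T_j}\le\{(1+\eta)^p-1\}Z\le2p\eta Z .
$$

It remains to prove (8). Drop the index $j$ and write $m=n\hat\sigma^2$. Put $F=r\setminus T$, $M=T\setminus r$ and $H=r\cap T$. For $a$ supported on $r$,
$$
R(a)=m-2a_F'\xi_F+(a-\hat a)'S(a-\hat a). \tag{9}
$$
We have $\|S_r^{-1}e_k\|\ge(S_r^{-1})_{kk}\ge1/S_{kk}$ and $v^2\ell\lesssim\mu$. Hence, on $\mathcal A_{j,r}$, (E2) and (E4) give
$$
a_k^2\ge\frac{\kappa\omega\ell\sigma^2}{n}\ \ (k\in F),\qquad |F|\le f(\sigma):=\frac{Cn}{\omega\ell\sigma^2},\qquad \|\xi_F\|\le K\sqrt{n\mu}+\frac{Kn\|a_F\|}{\sqrt\omega\,\sigma}. \tag{10}
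$$
Put $t=\hat\sigma/\sigma$. We split the integral according to whether $t\in[1/B,B]$, where $B$ is a large constant depending on $K$.

*Case 1: $t\notin[1/B,B]$.* We always have $R(a)\ge n/K$. If $\sigma\hat\sigma<1$, this gives $R(a)/\sigma^2\ge nt/K$. If $\sigma\hat\sigma\ge1$, then (10) gives $\|\xi_F\|=o(m)$. In that case (9) gives $R(a)\ge m/2$, so $R(a)/\sigma^2\ge nt^2/2\ge n(t-1)$. Averaging with $R(a)/\sigma^2\ge n/(K\sigma^2)$, we obtain in both cases
$$
\frac{R(a)}{2\sigma^2}\ge\frac n{4K}(\sigma^{-2}+t-1).
$$

For given $\sigma$, at most $(p+1)^{s+f(\sigma)}$ supports contribute. For each, the product of $(1-c)^{-|r\triangle T|}J(r)$ and the volume of $[-1,1]^{r}$ is at most $e^{C\ell(s+f(\sigma))}$, by Hadamard's inequality. The sum of these products is at most $\exp\{o(n)(1+\sigma^{-2})\}$. So the $\Pi^*$-mass of this case is at most
$$
e^n\hat\sigma^{-n}\int_{t\notin[1/B,B]}t^{n-1}e^{-nt/(4K)}dt\le e^n\hat\sigma^{-n}\big(B^{-n}+e^{-nB/(8K)}\big)\le e^{-4n}\hat\sigma^{-n}.
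$$
On the other hand, the total mass of $\Pi_T$ is at least
$$
n^{-\gamma|T|}m^{1/2}\int_{\hat\sigma}^{2\hat\sigma}\sigma^{|T|-n-1}e^{-m/(2\sigma^2)}d\sigma\ge e^{-2n}\hat\sigma^{-n},
$$
since $s\ell=o(n)$. The weight $e^\phi$ changes the ratio by at most $e^{2L}\le e^n$. Thus Case 1 contributes at most $e^{-n}$ to the constant in (8).

*Case 2: $t\in[1/B,B]$.* Now $\kappa\le\sigma^2\le Cv$ and $|r\cup T|=o(n/\ell)$, so (E1) applies on $r\cup T$. Decompose $a=\hat a+z+\delta$, where $z$ is supported on $H$ and $(S\delta)_H=0$. The map $a_r\mapsto(z,a_F)$ has unit Jacobian. With $W=\delta'S\delta$, (9) becomes
$$
R(a)=R(\hat a+z)+W-2a_F'\xi_F .
$$
Since $\delta_F=a_F$ and $\delta_M=-\hat a_M$, (E1) and (E3) give
$$
W\ge\frac nK\|\delta\|^2\ge\frac nK\Big(\|a_F\|^2+\frac{|M|a_{\min}^2}4\Big). \tag{11}
$$
By (10) and Condition 3.2, it follows that $W/\sigma^2\ge\kappa\omega\ell|r\triangle T|$.

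We also have $W\ge\kappa\sqrt{\omega n\mu}\,\|a_F\|$. When $M=\emptyset$, this is Lemma 3.13. When $M\ne\emptyset$, it follows from (11), which gives $W\ge na_{\min}\|a_F\|/K$. Together with (10) and (11), this yields
$$
2|a_F'\xi_F|\le CW/\sqrt\omega\le W/2 .
$$
Moreover $L\|\delta\|\le W/(8\sigma^2)+2KL^2\sigma^2/n$, and the last term is $o(1)$ by (5). Therefore
$$
\phi(a)-\frac{R(a)}{2\sigma^2}\le\phi(\hat a+z)-\frac{R(\hat a+z)}{2\sigma^2}-\kappa\omega\ell|r\triangle T|+1 .
$$
Define
$$
I_H=\int_{\hat\sigma/B}^{B\hat\sigma}\int_{\mathbb R^H}\sigma^{-n-1}e^{\phi(\hat a+z)-R(\hat a+z)/(2\sigma^2)}\,dz\,d\sigma.
$$
Integrating $a_F$ over $[-1,1]^F$, we find that the support $r$ contributes at most $J(r)I_He^{(C-\kappa\omega\ell)|r\triangle T|}$ to the left side of (8).

For the right side, write a vector supported on $T$ as $\hat a+z+\tilde\delta$ with $(S\tilde\delta)_H=0$. Restrict to $\tilde\delta_M\in[0,1/n]^M$. Then
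$$
\tilde\delta'S\tilde\delta\le\tilde\delta_M'S_M\tilde\delta_M\le Ks^2v/n=o(1),
$$
and $L\|\tilde\delta\|=o(1)$ by (E1). Hence $\int e^\phi d\Pi_T\ge\frac12n^{-|M|}J(T)I_H$.

Finally, $\det S_r\le(Knv)^{|F|}\det S_H$, $\det S_T\ge(n/K)^{|M|}\det S_H$ and $m(r)/m\le K^2v$. So $J(r)/J(T)\le e^{C\ell|r\triangle T|}$. At most $p^i$ supports have $|r\triangle T|=i$. Thus Case 2 contributes at most $\sum_{i\ge1}e^{(C-\kappa\omega)\ell i}$, which proves (8) after decreasing $\kappa$. ∎

**Proof of Theorem 3.8.** Let $\nu=Z^{-1}e^{\bar\Phi}\prod_j\Pi_{j,T_j}$, so that $w(G_o)=Z\,\nu(h=1)$. Under the normalized measure $\Pi_{j,T_j}$,
$$
n\hat\sigma_j^2/\sigma_j^2\sim\chi^2_{n-|T_j|},\qquad a_j=\hat a_j+\sigma_jS_{T_j}^{-1/2}g,
$$
where $g$ is standard Gaussian and independent of $\sigma_j$. Given the other rows, $\nu$ has density at most $e^{2L}$ relative to this law. So $\sigma_j^2/\hat\sigma_j^2\in[1/2,2]$ except with $\nu$-probability $2e^{2L-\kappa n}$.

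Condition also on such a $\sigma_j$. The law of $g$ is then tilted by $e^{\psi(g)}$, where $\psi$ has Lipschitz constant at most $CL\sqrt{v/n}\le1$. Gaussian concentration gives $Ee^{2(\psi-E\psi)}\le e^2$, and Jensen's inequality gives $Ee^{\psi-E\psi}\ge1$. By Cauchy–Schwarz, an event of Gaussian probability $x$ has tilted probability at most $e\sqrt x$.

Gaussian tail bounds and a union bound now show that, with $\nu$-probability at least $1/2$, all rows satisfy
$$
\kappa\le\sigma_j^2\le Cv,\qquad\|a_j-\hat a_j\|_\infty^2\le Cv\ell/n,\qquad\|a_j-\hat a_j\|^2\le Cv(s+\ell)/n .
$$
On this set, $|a_{jk}|\ge a_{\min}/2$ on $G_o$. Each column of $A-A^0$ has at most $s$ nonzero entries, so Cauchy–Schwarz, (E3) and (5) give
$$
\|A-A^0\|_2^2\le s\max_j\|a_j-a_j^0\|^2=o(1).
$$
Hence $\|A\|_2\le c$. By (ii) and (E1), the right side of (2) is at most $Ca_{\min}/\sqrt\omega$. With (iii), this gives $h=1$. ∎

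**Proof of Theorem 3.11.** We have $an\ll v\min\{\beta,n\}$. This is the hypothesis when $\beta\le n$, and $\beta>n$ implies $v\ge n^{1/q}$. We can therefore choose $b_1,b_2\to\infty$ such that, with $\zeta=b_2^2$,
$$
b_1\ll(np)^{1/q},\qquad\sqrt{n\ell}\ll\zeta\ll\min\{\beta,n\},\qquad an\ll\zeta(1+b_1^2/n).
$$
Let $\mathcal L(b)$ be the symmetric law whose absolute value is $b$ with probability $b^{-q}$, and is otherwise the constant that makes the variance one. That constant is at most one and tends to one as $b\to\infty$. The $q$th absolute moment is at most 2.

Take disjoint blocks $I_1,\dots,I_4$ of $\lfloor p/4\rfloor$ coordinates. Match each $i\in I_2$ to a distinct $k\in I_1$ and set $a^0_{ik}=a$. All other coefficients are zero. The errors are independent, with law $\mathcal L(b_1)$ in $I_2$ and $\mathcal L(b_2)$ in $I_3\cup I_4$. Elsewhere they are uniform on $\{-1/2,1/2\}$.

*A true edge with an inflated variance.* With probability tending to one, some row in $I_2$ has an error of size $b_1$. Let $i$ be the first such row, let $k$ be its parent, and put $\hat v=\|y_i\|^2/n$. We have $S_{kk}=(n-1)/4$, and independence gives $x_k'u_i=O_p(\|u_i\|)$. Thus $m_i^{g_o}=\|u_i\|^2(1-o_p(1))$ and $\|y_i\|^2\le\|u_i\|^2(1+o_p(1))+n/4$. With probability tending to one,
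$$
\hat v\ge\tfrac12(1+b_1^2/n),\qquad m_i^{g_o}\ge n\hat v/2,\qquad |x_k'y_i|=o(\zeta\hat v). \tag{12}
$$

*A spurious edge.* Call $(t,j,l)$ a hit if $j\in I_3$, $l\in I_4$ and $|U_j^{(t)}|=|U_l^{(t-1)}|=b_2$. The events that there is a hit at time $t$, for $2\le t\le n$, are independent. Each has probability at least $\kappa\min\{1,p^2\zeta^{-q}\}\gg1/n$. So a hit exists with probability tending to one, and we take the lexicographically first.

Given that a triple is a hit, the absence of earlier hits is a decreasing event in the other magnitudes. By Harris's inequality, conditioning on it does not raise the mean of an increasing function of those magnitudes. The contributions of the other times to $\|y_j\|^2$, to $S_{ll}$ and to $\sum_t(U_j^{(t)}U_l^{(t-1)})^2$ therefore have conditional mean at most $n$. The signs remain independent, so $|x_l'y_j|=\zeta+O_p(\sqrt n)$.

Consequently, for large $K$, the following hold together with (12), with probability arbitrarily close to one:
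$$
\|Y\|^2\le Knp,\qquad n/2\le\|y_j\|^2,S_{ll}\le Kn,\qquad\zeta/2\le|x_l'y_j|\le2\zeta .
$$

Fix such data and any $\lambda,d$ with $w(G_o)>0$. Then $d\le m_k^{g_o}=n/4$. The graphs $G_+=G_o\cup\{(j,l)\}$ and $G_-=G_o\setminus\{(i,k)\}$ both satisfy the constraint on $d$. By Lemma 3.6, adding or deleting the edge changes the factors $e^\Phi\prod J$ in (3) by $e^{O(\ell)}$. For a large constant $B$, we split the domain $\{h=1\}$ of $w(G_o)$ into five parts, each excluding the earlier ones.

1. Suppose $\sigma_{\min}>B$. Halving all scales preserves $h=1$. It multiplies the measure by at least $2^{np}e^{-6\|Y\|^2/B^2}\ge e^{np/2}$. This part has mass at most $e^{-np/2}w(G_o)$.

2. Suppose $\sigma_j>2B$. Halving $\sigma_j$ leaves $\sigma_{\min}$ unchanged, and row $j$ has no edge, so $h$ is unchanged. The measure is multiplied by at least $2^ne^{-Kn/B^2}\ge e^{n/2}$. This part has mass at most $e^{-n/2}w(G_o)$.

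3. Suppose $\sqrt{2\varepsilon}\le\zeta/(16B^2)$. Insert $a_{jl}$ between $\hat a/2$ and $\hat a$, where $\hat a=x_l'y_j/S_{ll}=o(1)$. Then $|a_{jl}|S_{ll}\ge\zeta/4$, so (2) holds. The norm constraint holds because row $j$ and column $l$ were empty. The insertion lowers $R_j$ by at least $\kappa\zeta^2/n$, on an interval of length at least $1/n$. This part has mass at most $e^{C\ell-\kappa\zeta^2/n}w(G_+)$.

4. Suppose $\sigma_i^2\ge\hat v/B$. Since part 3 is excluded, (2) gives $|a_{ik}|S_{kk}\ge\kappa\zeta\sigma_i^2$. This exceeds $4|x_k'y_i|$ by (12). Deleting the edge preserves $h=1$ and raises the log likelihood by at least $a_{ik}^2S_{kk}/(4\sigma_i^2)\ge\kappa\zeta^2/n$. As $|a_{ik}|\le1$, this part has mass at most $e^{C\ell-\kappa\zeta^2/n}w(G_-)$.

5. Otherwise $\sigma_i^2<\hat v/B$. Delete the edge and double $\sigma_i$. This does not increase ε, so $h$ remains one. By (12), the log likelihood rises by at least $-n\log2+n\hat v/(8\sigma_i^2)\ge n$. This part has mass at most $e^{C\ell-n}w(G_-)$.

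Since $\ell\ll\zeta^2/n$, these bounds give $w(G_o)\le o(1)\{w(G_o)+w(G_+)+w(G_-)\}$, uniformly in $\lambda$ and $d$. ∎

**Proof of Lemma 3.5.** Let $\mathcal F_t$ be generated by $U^{(1)},\dots,U^{(t)}$.

*Step 1: lower bounds.* We use the small-ball method (Mendelson, 2015; Simchowitz et al., 2018). Let $g$ be a unit vector. Given $\mathcal F_{t-1}$, the variable $g'X^{(t)}$ is a constant plus a centred variable with variance at least $1/K_0$ and bounded fourth moment. The Paley–Zygmund inequality gives $P_x\{(g'X^{(t)})^2\ge\kappa\mid\mathcal F_{t-1}\}\ge\kappa$. Azuma's inequality for these indicators then gives $P_x(g'Sg<\kappa n)\le e^{-\kappa n}$. The same argument applies to $\|u_j\|^2$.

The $i$-sparse unit vectors have an $(np)^{-1}$-net of size at most $e^{3i\ell}$. Also $\|\mathcal X\|_F\le np$ with probability tending to one. A union bound proves (E1) and $\min_j\|u_j\|^2\ge\kappa n$.

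Let $P_j$ project onto the span of $\{x_k:k\in T_j\}$. Then $m_j^{g_o}=\|u_j\|^2-\|P_ju_j\|^2$ and $\xi_j=\mathcal Xu_j-\mathcal XP_ju_j$. On (E1),
$$
n\|\hat a_j-a_j^0\|^2\lesssim\|P_ju_j\|^2\lesssim\|(\mathcal Xu_j)_{T_j}\|^2/n. \tag{13}
$$

*Step 2: the case (SG).* We use quadratic forms, as in Basu and Michailidis (2015). For a fixed unit vector $g$, each of $g'Sg$, $g'\mathcal Xu_j$ and $\|y_j\|^2$ is a quadratic form in $\mathrm{vec}(\mathcal U)$. Its matrix has bounded norm and rank at most $n$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), each is within $C(\sqrt{nx}+x)$ of its mean with probability at least $1-2e^{-x}$.

The matrix $\Gamma=E_xS/n$ has eigenvalues in $[\kappa,C]$, and $E_x\mathcal Xu_j=0$. Using $1/4$-nets on the sets $T_j\cup\{k\}$, we obtain, uniformly and with probability tending to one,
$$
\|y_j\|^2\lesssim n,\qquad\|(S-n\Gamma)_{T_j\cup\{k\}}\|_2+\|(\mathcal Xu_j)_{T_j}\|\lesssim\sqrt{n(s+\ell)} .
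$$
With (13), this proves (E2) and the second part of (E3).

Write $T=T_j$. The vector $\hat a_j-a_j^0$ is within $C(s+\ell)/n$ of $(n\Gamma_T)^{-1}(\mathcal Xu_j)_T$. The coordinates of the latter are uniformly $O_p(\sqrt{\ell/n})$. Since $s+\ell\lesssim\sqrt{n\ell}$, (E3) follows.

For $k\notin T$, let $g=e_k-\Gamma_T^{-1}\Gamma_{Tk}$, with the second term placed on $T$. Then $\|g\|\lesssim1$ and $(\Gamma g)_T=0$. Hence, uniformly in $j$ and $k$,
$$
\xi_{jk}=g'\xi_j=g'\mathcal Xu_j-(Sg)_T'S_T^{-1}(\mathcal Xu_j)_T=O_p(\sqrt{n\ell}+s+\ell).
$$
This proves (E4).

*Step 3: truncation under (M$_q$).* Put $b=\sqrt{n/\ell}$. By (6), $p\le b^q$ for large $n$. Write $\mathcal U=\mathcal U^\flat+\mathcal U^\sharp$, where $\mathcal U^\sharp$ keeps the entries larger than $b$ in absolute value. Split the process in the same way, by linearity.

We use Rosenthal's inequalities for independent $Z_i$. For centred variables,
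$$
E\Big|\sum Z_i\Big|^q\lesssim\Big(\sum EZ_i^2\Big)^{q/2}+\sum E|Z_i|^q.
$$
For nonnegative variables, $E(\sum Z_i)^{q/2}\lesssim(\sum EZ_i)^{q/2}+\sum EZ_i^{q/2}$.

The truncated entries have means $O(b^{1-q})$, and $\sqrt p\,b^{1-q}\le b^{1-q/2}$. So unit linear combinations of $U^{(t)}$, $U^{\flat(t)}$ and $U^{\sharp(t)}$ have bounded $q$th moments, and $E_x(g'U^{\sharp(t)})^2\lesssim b^{2-q}\le\ell/n$. The second inequality then gives $E_x\|g'\mathcal U^\sharp\|^q\lesssim n$ and $E_x\|U^{\sharp(t)}\|^q\lesssim p$.

Now sum over lags, using Minkowski's inequality and $\|(A^0)^i\|_2\le c^i$. The coordinates of $X^{(t)}$ and $X^{\flat(t)}$ have bounded $q$th moments, and
$$
E_x\|y_k^\sharp\|^q\lesssim n,\quad E_x\|X^{\sharp(t)}\|^q\lesssim p,\quad E_x\|\mathcal X^\sharp\|_F^2\lesssim nN\ell^{q/2},\quad E_x\sum_t\|X^{\sharp(t)}\|\lesssim\sqrt nN\ell^{q/2}. \tag{14}
$$

A convex 1-Lipschitz function of independent variables in $[-b,b]$ exceeds its mean by $x$ with probability at most $e^{-x^2/(8b^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). The function $\|y_k^\flat\|$ is convex and $C$-Lipschitz in $\mathcal U^\flat$, with mean $O(\sqrt n)$. Hence $\max_k\|y_k^\flat\|^2=O_p(n)$. With (14), this gives $\max_k\|y_k\|^2=O_p(nv)$.

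Let $\mathcal O=\{k:\|x_k^\sharp\|^2>n\}$ and $p_1=pv^{-3q/2}\asymp p/(1+N)^3$. From (6) and (14),
$$
\max_{k\notin\mathcal O}S_{kk}=O_p(n),\qquad|\mathcal O|=O_p(N\ell^{q/2})=O_p(p_1),\qquad p_1\gtrsim\min\{p,\sqrt n\}\gtrsim\max\{s,p^{1/q}\}.
$$
Also $\sqrt{nv\ell}+(npp_1)^{1/q}\lesssim\sqrt{n\mu_0}\,v^{-3/2}$.

*Step 4: the scores.* We apply Lemma 3.14 four times. Step 3 supplies its two hypotheses on conditional moments each time.

(a) Take $\Delta=X_k^{(t-1)}u_{jt}$, $\mathcal J=G_o$, $V=nv$ and $p_*=p_1$. The sum of $q$th powers has mean $O(nps)$. Thus $\max_{G_o}|x_k'u_j|=O_p(\sqrt{n\mu_0}\,v^{-3/2})$. By (13), $\max_j\|P_ju_j\|^2=O_p(\mu v^{-3})$. This completes (E2) and (E3), and gives $\max_{j,k}|x_k'P_ju_j|=O_p(\sqrt{n\mu}/v)$.

(b) Take $\Delta=X_k^{\flat(t-1)}u_{jt}$ over all pairs, with $V=n$ and $p_*=p$. This gives $\max_{j,k}|(x_k^\flat)'u_j|=O_p(\sqrt{n\mu_0})$.

(c) Take the same differences, restricted to $k\in\mathcal O$, with $p_*=p_1$. To check the last hypothesis, condition on $\mathcal U^\sharp$. The entries of $\mathcal U$ remain independent. Those of $\mathcal U^\flat$ have conditional means $O(b^{1-q})$ and bounded conditional $q$th moments. So $X_k^{\flat(t-1)}$ has a bounded conditional $q$th moment and is conditionally independent of $u_{jt}$. Therefore
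$$
E_x\Big(\sum_{k\in\mathcal O}\sum_{j,t}|\Delta|^q\ \Big|\ \mathcal U^\sharp\Big)\lesssim|\mathcal O|\sum_{j,t}E_x(|u_{jt}|^q\mid\mathcal U^\sharp)=O_p(npp_1).
$$
Hence $\max_{j,\,k\in\mathcal O}|(x_k^\flat)'u_j|=O_p(\sqrt{n\mu_0}/v)$.

(d) Take $\Delta=\|X^{\sharp(t-1)}\|(|u_{jt}|-E_x|u_{jt}|)$ over all $j$, with $V=nN\ell^{q/2}$ and $p_*=p$. By (14) and (6),
$$
\max_j\|\mathcal X^\sharp u_j\|\le\max_j\sum_t\|X^{\sharp(t-1)}\|\,|u_{jt}|=O_p\big(\sqrt nN\ell^{q/2}+\sqrt{V\ell}+\beta\big)=O_p(\beta).
$$

Finally, $\xi_j=(\mathcal X^\flat u_j-\mathcal XP_ju_j)+\mathcal X^\sharp u_j$. By (a)–(c), coordinate $k$ of the first term is at most $O_p(\sqrt{n\mu})\,n/S_{kk}$ in absolute value, uniformly in $j$ and $k$. By (d), the second term has norm $O_p(\sqrt{n\mu})$, uniformly in $j$. This proves (E4). ∎

**Proof of Lemma 3.6.** The singular values of $\Theta=\Theta_A$ lie in $[(1+c)^{-1},(1-c)^{-1}]$. The column space for $G\cap G_o$ has codimension $|G\setminus G_o|$ in that for $G$. Extend an orthonormal basis one vector at a time. Each step multiplies the determinant by a Schur complement in $[(1+c)^{-2},(1-c)^{-2}]$. Doing the same for $G_o$ proves the first bound.

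For the second, choose $Q=Q_{g_o}$ with columns of the form $f\otimes e_j$, at most $s+1$ for each $j$. For any $n\times n$ matrix $M$ and any $g\in\mathbb R^p$,
$$
\|(M\otimes g')Q\|_F\le\sqrt{s+1}\,\|M\|_2\|g\|. \tag{15}
$$
The derivative of $\Phi_{G_o}$ in the direction $e_jg'$ is
$$
\mathrm{tr}\Big[(Q'\Theta'\Theta Q)^{-1}\{(I_n\otimes e_j')\Theta'\Theta Q\}'\,(\mathcal B\otimes g')\Theta Q\Big].
$$
The inverse has spectral norm at most 4. Expand $\Theta=\sum_{i\ge0}\mathcal B^i\otimes A^i$ and apply (15) to each term. The other two factors then have Frobenius norms at most $\sqrt{s+1}\,(1-c)^{-2}$ and $\sqrt{s+1}\,(1-c)^{-1}\|g\|$. So the derivative is at most $L\|g\|$ in absolute value. Summing over rows and integrating along the segment from $A$ to $\tilde A$ completes the proof. ∎

**Proof of Lemma 3.13.** Assume $F\ne\emptyset$ and put $\Psi=(S_r^{-1})_{FF}$. The hypothesis gives $\|\delta_F\|\ge\theta\|\Psi\|_F\ge\theta\|\Psi\|_2$. Minimizing over the coordinates outside $F$ gives
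$$
\delta'S_r\delta\ge\delta_F'\Psi^{-1}\delta_F\ge\|\delta_F\|^2/\|\Psi\|_2\ge\theta\|\delta_F\|. \qquad ∎
$$

**Proof of Lemma 3.14.** For $\theta,y>0$ and every real $z$,
$$
e^{\theta z}1\{z\le y\}\le1+\theta z+e^q\theta^2z^2+|z/y|^qe^{\theta y}.
$$
For $\theta z\le q$, this follows from Taylor's formula. For $\theta z>q$, it holds because $e^x/x^q$ increases on $[q,\infty)$. Consequently
$$
\prod_{t\le t_0}1\{\Delta_{it}\le y\}\exp\Big\{\theta\Delta_{it}-E_x\big(e^q\theta^2\Delta_{it}^2+|\Delta_{it}/y|^qe^{\theta y}\mid\mathcal F_{t-1}\big)\Big\}
$$
is a nonnegative supermartingale in $t_0$.

Let $\mathcal E$ be the event that the three assumed bounds hold with constant $K$. Put
$$
y=(Knpp_*)^{1/q},\qquad \ell_p=\log(ep),\qquad \theta=\min\{\sqrt{\ell_p/V},\ \ell_p/(qy)\}.
$$
On $\mathcal E$, we have $|\Delta_{it}|\le y$ for $i\in\mathcal J$. The sum of the conditional expectations in the exponent is at most $e^qK\ell_p+(ep)^{1/q}/p_*\le C\ell_p$. Markov's inequality, applied to both signs and all indices, gives
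$$
P_x\Big(\mathcal E,\ \max_{i\in\mathcal J}\Big|\sum_t\Delta_{it}\Big|\ge D\ell_p/\theta\Big)\le2p^2e^{(C-D)\ell_p}.
$$
Since $\ell_p/\theta=\max\{\sqrt{V\ell_p},qy\}$, the result follows on taking first $K$ and then $D$ large. ∎
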